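# Towards an Exact Theory of Search-based Probabilistic Online Learning: Error Floor, Optimal Rate, and the Perplexity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The SAPO algorithm of Sun, Ma, Zhang and Ren trains a conditional random field (CRF) using only the $n$ best outputs. Their convergence theorem assumes that the resulting gradient bias is small throughout training. We remove this assumption. For every $n$, SAPO converges to a unique point, and we determine its exact worst-case excess loss in terms of the probability that the list misses at the CRF optimum alone. At high accuracy, averaged SAPO is minimax optimal, up to a constant, among all algorithms that use top-$n$ search with $n\ge2$. For long linear chains, under regularity conditions, we also identify the limit. If the sentences have length $L$ and average entropy $\bar H$, the limit is exactly zero below a list size of order $e^{\bar H}/\sqrt L$. Above that size it is asymptotically the CRF optimum multiplied by an explicit scalar.

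## 1 Introduction

SAPO [1] lies between the structured perceptron [2] and stochastic CRF training [3]. It searches for the $n$ best outputs, normalizes their probabilities over the list, and updates the weights. Updates of this kind have been analyzed in two ways.

The first treats the update as a biased gradient. This is the approach of the main theorem of [1] and of later general theories [4, 5]. It needs a bias condition along the whole trajectory, or at every weight vector. For top-$n$ search this is demanding, because the output distribution is almost uniform early in training. When the condition fails, the analysis does not say whether the iterates converge.

The second treats the update as an exact subgradient of another objective, as in [6, 7] for other selection rules. This gives convergence, but leaves open how the new minimizer relates to the intended one.

We take the second route and answer that question for SAPO. Our contributions are the following.

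- **Convergence for every list size.** We prove convergence with no bias assumption and find the exact worst-case error floor (Theorems 1 and 2(a)).
- **An optimal rate.** We remove a condition number and a logarithm from the leading term of the rate in [1]. At high accuracy, we prove a matching lower bound for all top-$n$ algorithms (Theorem 2(b)).
- **A necessary and sufficient list size.** For long chains we determine the limit of SAPO for all $n$ at once. The required list is exponentially shorter than the one needed to make the bias uniformly small (Theorem 3).

## 2 Proposed method

We first fix the algorithm and then compare its guarantees with earlier ones.

### 2.1 Search-based learning with averaging

The training set consists of $m$ pairs $(x_i,y_i^*)$, each with a finite output set and with features $F(x_i,y)\in\mathbb R^d$. Let $D>0$ bound all distances $\|F(x_i,y)-F(x_i,y')\|$. Define

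$$\Delta_i(y)=F(x_i,y)-F(x_i,y_i^*),\quad \ell_i(w)=\log\sum_y e^{w\cdot\Delta_i(y)},\quad P_{i,w}(y)=e^{w\cdot\Delta_i(y)-\ell_i(w)}.$$

Write $\langle\cdot\rangle$ for the average over $i$. For $\mu>0$, the CRF objective and its minimizer are

$$f(w)=\langle\ell_i(w)\rangle+\tfrac\mu2\|w\|^2,\qquad w^*=\arg\min f,\qquad f^*=f(w^*).$$

This is the $L_2$-regularized objective of [1] divided by $m$. Put $K=D^2/\mu$, and let $q\le\mu+D^2/4$ be a Lipschitz constant of $\nabla f$.

Let $A_i(w)$ be the list of the $n$ highest-scoring outputs, or all outputs if there are fewer. Ties are broken by a fixed order. Let $g_i(w)$ be the mean of $\Delta_i$ under $P_{i,w}$ conditioned on $A_i(w)$. Starting from $w_0=0$, SAPO draws independent uniform indices $i_t$ and sets

$$w_t=w_{t-1}-\gamma_t\big(g_{i_t}(w_{t-1})+\mu w_{t-1}\big).\tag{1}$$

This is the update analyzed in [1]. Unless stated otherwise, we use the learning rate and averaging of Lacoste-Julien, Schmidt and Bach [8]:

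$$\gamma_t=\frac2{\mu(t+1)},\qquad \bar w_T=\frac1{W_T}\sum_{t=1}^T t\,w_{t-1},\qquad W_T=\frac{T(T+1)}2 .$$

We measure the list by the **missed mass at the optimum**:

$$\rho_i=1-P_{i,w^*}(A_i(w^*)),\qquad \rho=\langle\rho_i\rangle .$$

### 2.2 Comparison and discussion

Let $s(w)=\langle g_i(w)\rangle+\mu w$. The theorem of [1] assumes that every iterate satisfies

$$[\nabla f(w)-s(w)]\cdot(w-w^*)\le\tau,\tag{2}$$

with $\tau<\mu\epsilon/(2q)$. With the update bound $2D$, its iteration count for error $\epsilon$ is at best of order $(q/\mu)(K/\epsilon)\log(q\|w^*\|^2/\epsilon)$.

Ajalloeian and Stich [4] assume $\|\nabla f-s\|^2\le\alpha\|\nabla f\|^2+\zeta^2$ everywhere, with $\alpha<1$, and obtain the floor $\zeta^2/(2\mu(1-\alpha))$. Demidovich et al. [5] weaken this hypothesis, but still impose a condition at every $w$.

Theorem 1 needs information at one point only. It gives error $\epsilon$ as soon as

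$$\rho\le\min\Big\{\frac1K,\ \frac16\sqrt{\frac\epsilon K}\Big\},\qquad T\ge36\max\Big\{K^2,\ \frac K\epsilon\Big\}.$$

It also gives convergence and an error bound when $\rho$ is larger.

## 3 Theoretical analysis

### 3.1 Objective function and update term

Define

$$\ell_{i,n}(w)=\max_{1\le|A|\le n}\log\sum_{y\in A}e^{w\cdot\Delta_i(y)},\qquad f_n(w)=\langle\ell_{i,n}(w)\rangle+\tfrac\mu2\|w\|^2 .$$

Each $\ell_{i,n}$ is a maximum of convex $D$-Lipschitz functions. The maximum is attained at $A_i(w)$, so $g_i(w)\in\partial\ell_{i,n}(w)$. Hence (1) is stochastic subgradient descent on the $\mu$-strongly convex function $f_n$. Also $f_1\le f_2\le\dots\le f$.

Let $\hat w_n$, or simply $\hat w$, be the minimizer of $f_n$. The **error floor** is

$$E_n=f(\hat w_n)-f^*.$$

### 3.2 Optimum, convergence, and convergence rate

**Theorem 1 (Limit, floor, and rate).** *The following hold for every training set and every $n\ge1$.*

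*(a) The iterates converge to $\hat w_n$ almost surely, and*
$$E_n\le\Phi(K,\rho):=\log\big(1-\rho+\rho e^{K\rho}\big)-\tfrac12K\rho^2 .$$

*(b) For every $T\ge1$,*
$$\mathbb Ef(\bar w_T)-f^*\le\log\Big(1-\rho+\rho\,e^{K\rho+5K/\sqrt T+4K^2/T}\Big)-\frac{K\rho^2}2+\frac{8K}T .$$
*If $K\rho\le1$ and $T\ge36K^2$, the right side is at most $18K(\rho^2+1/T)$.*

*(c) The last iterate satisfies*
$$\mathbb Ef(w_t)-f^*\le\Big(\sqrt{E_n}+\sqrt{q\,d_t/2}\Big)^2,\qquad d_t=\frac{8K}{\mu(t+1)} .$$
*With a fixed learning rate $0<\gamma\le1/\mu$, the same bound holds with $d_t=(1-\gamma\mu)^{2t}K/\mu+4\gamma K$.*

The proof is in Appendices A.1 and A.2. As $K\rho\to0$, we have $\Phi\sim K\rho^2/2$, so the floor is quadratic in the missed mass.

To state the converse, call a possibly randomized procedure a *top-$n$ algorithm* if it sees the features only through queries $(i,w)$. A query returns $F(x_i,y_i^*)$ and the list $A_i(w)$ with its features. The procedure may know $m$, $D$, $\mu$ and the sizes of the output sets.

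**Theorem 2 (Optimality).** *Fix $D,\mu>0$.*

*(a) For all integers $n,M\ge1$, there is a training set with $E_n=\Phi(K,\rho)$, where $\rho$ solves $\rho e^{K\rho}/(1-\rho)=M/n$. These values of $\rho$ are dense in $(0,1)$.*

*(b) Let $n\ge2$, $0\le\rho_0\le\min\{1,1/K\}$ and $T\ge K/8$. For every top-$n$ algorithm making at most $T$ queries, there is a training set with $\rho\le\rho_0$ on which its output $w$ satisfies*
$$\mathbb Ef(w)-f^*\ge\frac K{128}\Big(\rho_0^2+\frac1T\Big).$$

The proof is in Appendix A.3. Part (a) shows that $\Phi$ is the smallest continuous bound in terms of $K$ and $\rho$. Part (b) matches Theorem 1(b) for $T\ge36K^2$, in the worst case over $m$ and $d$.

### 3.3 List size for long sequences

We now consider training sets indexed by the sentence length $L\to\infty$. The label set $\mathcal A$ and the dimension $d$ are fixed. The number $m$ may vary with $L$, and so may $\mu>0$, provided that $\mu$ stays bounded. The outputs are $y\in\mathcal A^L$, and

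$$F(x_i,y)=\sum_{j=1}^L\phi_{i,j}(y_{j-1},y_j),\qquad\|\phi_{i,j}\|\le B,$$

with a fixed start symbol $y_0$ and a fixed constant $B$.

Let $H_i(w)$ be the entropy of $P_{i,w}$. Put

$$H_i=H_i(w^*),\quad \bar H=\langle H_i\rangle,\quad U=\langle(H_i-\bar H)^2\rangle,$$
$$V=\big\langle\operatorname{Var}_{P_{i,w^*}}(\log P_{i,w^*})\big\rangle,\qquad a=\mu\|w^*\|^2 .$$

We make three assumptions.

- **(A1)** There are fixed vectors $b_1,\dots,b_r$ spanning $\mathbb R^d$ and a fixed $\delta>0$ with the following property. For each $i$ and $k$, there are at least $\delta L$ positions $1<j<L$ at which, for some values of $y_{j-1},y_{j+1}$, some change of $y_j$ changes $F(x_i,y)$ by $b_k$.
- **(A2)** We have $w^*\to w^\circ$, and no $t\ne0$ makes all the numbers $t\,w^\circ\cdot b_k$ integers.
- **(A3)** We have $U=O(L)$, $\max_i|H_i-\bar H|=o(L)$, and $\max_{i,i'}\|\nabla^2\ell_i(w^*)-\nabla^2\ell_{i'}(w^*)\|=o(L)$.

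Assumption (A1) excludes redundant features. The nonlattice condition in (A2) forces $w^\circ\neq0$, and it holds for almost every $w^\circ$ when $d\ge2$. Assumption (A3) says that the sentences are statistically alike. Section 4 verifies the assumptions for random sentences.

Define

$$z(n)=\log n-\bar H+\tfrac12\log(2\pi V)+\frac U{2V}+a .$$

Set $\theta(n)=0$ if $z(n)\le1$. Otherwise, let $\theta(n)\in(0,1)$ be the solution of

$$\frac1{1-\theta}+a\theta=z(n).$$

**Theorem 3 (Perplexity threshold).** *Under (A1)–(A3), the following hold as $L\to\infty$.*

*(a) $\displaystyle\sup_{n\ge1}\|\hat w_n-\theta(n)\,w^*\|\to0$.*

*(b) For each $\eta>0$ and all large $L$, we have $\hat w_n=0$ exactly whenever $z(n)\le1-\eta$.*

*(c) The floor per token, $E_n/L$, tends to zero if and only if $n\sqrt L\,e^{-\bar H}\to\infty$.*

*(d) Suppose $n\le|\mathcal A|^{(1-\eta)L}$ for a fixed $\eta>0$. Then every $\tau$ for which (2) holds on the segment from $0$ to $w^*$ is $\Omega(L)$. Moreover, $\bar H\le L\log|\mathcal A|-\Omega(L)$.*

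The proof is in Appendices A.4 and A.5.

Parts (c) and (d) show what is lost by asking for a uniformly small bias. Such a condition needs $n=|\mathcal A|^{(1-o(1))L}$, whereas the exponentially smaller perplexity $e^{\bar H}$ already suffices.

Sun et al. suggest informally that $n$ acts as a regularizer. Part (a) gives the form of this regularization: above the threshold, it shrinks $w^*$ and asymptotically preserves its direction.

## 4 Examples

We report no experiments. The following two cases illustrate Theorem 3.

**One long sentence.** For $m=1$, assumption (A3) is automatic and $U=0$. If also $\mu\to0$, then

$$\hat w_n=\Big(1-\frac1{\max\{1,\ \log(n\sqrt{2\pi V}\,e^{-\bar H})\}}\Big)w^*+o(1).$$

The critical list size is asymptotically $e^{\bar H+1}/\sqrt{2\pi V}$. Multiplying it by $e$ gives the limit $w^*/2+o(1)$, and multiplying it by $e^9$ gives $0.9\,w^*+o(1)$.

**Random sentences.** The assumptions also hold when the data come from a CRF.

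**Proposition 4.** *Let the words $x_{i,j}$ be i.i.d. with full support on a finite vocabulary, and let $\phi_{i,j}(\cdot,\cdot)=\phi(x_{i,j},\cdot,\cdot)$. Draw the taggings independently from the CRF with weights $w^\circ$. Let $b_1,\dots,b_r$ be all feature changes that a change of one interior label can cause. Suppose that they span $\mathbb R^d$ and satisfy the nonlattice condition in (A2). If $\log m=o(L)$, then Theorem 3(a) holds in probability, and Theorem 3(b) holds with probability tending to one.*

The proof is in Appendix A.6.

## 5 Related work

The closest result is the theorem of [1], which we compared with [4, 5] in Section 2.2. Gong, Sun and Li [9] bound a top-$k$ gradient bias by the discarded probability. Their convergence analysis assumes a score gap along the trajectory. Pillutla et al. [10] use top-$k$ inference to smooth the structured hinge loss, with guarantees when the truncation is exact.

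Viewing a selection rule as a subgradient of a surrogate is the idea behind Ordered SGD [6]. Gladin, Popova and Babinskii [7] add a localized comparison with a finite maximum. The convexity argument in Section 3.1 is the standard one for sums of largest entries, used for top-$k$ losses in [11]. It is also well known that the perceptron loss, which is the case $n=1$, admits collapsed solutions [12]. Theorem 3 determines how far in $n$ this collapse persists.

Several of our tools are classical. The averaging argument is from [8], and weighted exponential-moment recursions for stochastic gradients appear in [13]. Counting likely sequences by exponential tilting goes back to Bahadur and Ranga Rao [14] and Strassen [15]. Local limit theorems for inhomogeneous Markov chains are developed in [16]. We prove the case we need by the Fourier argument in [17].

## 6 Conclusions and future work

SAPO converges for every list size, and its worst-case floor is an explicit function of $K$ and the mass missed at the CRF optimum. At high accuracy, no top-$n$ algorithm with $n\ge2$ improves on it by more than a constant factor in the worst case. On long chains, its limit leaves zero at a list size of order $e^{\bar H}/\sqrt L$.

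We have not determined the minimax error for $K\rho>1$ or for $T<36K^2$. Theorem 3 keeps the dimension fixed, so the short sentences and large feature sets in the experiments of [1] are covered only by Theorem 1. Our results concern weights and likelihood. Iterates that tend to zero may still decode well, and their accuracy remains to be studied.

## Appendix: Proof

### A.1 Recursion formula

Write $g_t=g_{i_t}(w_{t-1})$ and $e_t=w_t-\hat w$. The vector $-\mu\hat w$ is a subgradient of $\langle\ell_{i,n}\rangle$ at $\hat w$, so $\|\mu\hat w\|\le D$. The update reads

$$e_t=(1-\gamma_t\mu)e_{t-1}-\gamma_t(g_t+\mu\hat w).$$

We have $\|g_t+\mu\hat w\|\le2D$, and monotonicity of subgradients gives

$$\mathbb E[\,e_{t-1}\cdot(g_t+\mu\hat w)\mid w_{t-1}]\ge0.\tag{3}$$

For a fixed rate, it follows that $\mathbb E\|e_t\|^2\le(1-\gamma\mu)^2\mathbb E\|e_{t-1}\|^2+4\gamma^2D^2$. Unrolling gives $\mathbb E\|e_t\|^2\le d_t$.

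For the decaying rate, set $X_t=\mu W_te_t$. Then $X_0=0$ and $X_t=X_{t-1}-t(g_t+\mu\hat w)$. Put

$$\sigma_t=D^2\sum_{k\le t}k^2\le\frac{2D^2W_t^2}{t+1}.$$

By (3), $\mathbb E\|X_t\|^2\le4\sigma_t$, so again $\mathbb E\|e_t\|^2\le d_t$.

We also need an exponential moment. Given the past, the cross term $-2kX_{k-1}\cdot(g_k+\mu\hat w)$ has nonpositive mean and lies in an interval of length $4kD\|X_{k-1}\|$. For $\alpha>0$, Hoeffding's lemma therefore gives

$$\mathbb Ee^{\alpha\|X_k\|^2}\le e^{4\alpha k^2D^2}\,\mathbb Ee^{(\alpha+2\alpha^2k^2D^2)\|X_{k-1}\|^2}.$$

Fix $t\ge1$ and take $\alpha_k=1/(2\sigma_t+2\sigma_k)$. Then

$$\alpha_{k-1}-\alpha_k=2\alpha_{k-1}\alpha_kk^2D^2\ge2\alpha_k^2k^2D^2,$$

so the inequality can be iterated from $k=t$ down to $k=1$. The accumulated exponent is

$$\sum_{k\le t}4\alpha_kk^2D^2\le\int_0^{\sigma_t}\frac{2\,d\sigma}{\sigma_t+\sigma}=\log4 .$$

Thus $\mathbb Ee^{\|X_t\|^2/(4\sigma_t)}\le4$, and

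$$\mathbb E\exp\Big(\frac{(t+1)D^2\|e_t\|^2}{8K^2}\Big)\le4.\tag{4}$$

This also holds at $t=0$, since $D\|e_0\|\le K$. Markov's inequality and the Borel–Cantelli lemma give $w_t\to\hat w$ almost surely.

Let $Z=D\|\bar w_T-\hat w\|$ and $b=4K/\sqrt T$. By Jensen's inequality,

$$\sum_{t=1}^T\frac t{W_T}\,\frac{\sqrt8K}{\sqrt t}\le\sqrt8K\sqrt{T/W_T}\le b .$$

The triangle inequality, (4), and convexity of $e^{x^2}$ now give $\mathbb Ee^{Z^2/b^2}\le4$. For $0<\beta\le1$ we have $Z\le\beta Z^2/b^2+b^2/(4\beta)$, and hence $\mathbb Ee^Z\le4^\beta e^{b^2/(4\beta)}$. Taking $\beta=\min\{1,b/2\}$ yields

$$\mathbb Ee^Z\le e^{5b/4+b^2/4}=e^{5K/\sqrt T+4K^2/T}.\tag{5}$$

Finally, $\|\mu w_t\|\le D$ by induction, so each update direction has norm at most $2D$. Expanding $\|e_t\|^2$ and using strong convexity, as in [8], gives

$$\mathbb Ef_n(w_{t-1})-f_n(\hat w)\le\frac{\mu(t-1)}4\mathbb E\|e_{t-1}\|^2-\frac{\mu(t+1)}4\mathbb E\|e_t\|^2+\frac{4K}{t+1}.$$

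Multiply by $t$, sum, and use convexity. The result is

$$\mathbb Ef_n(\bar w_T)-f_n(\hat w)\le8K/T.\tag{6}$$

### A.2 Bounds

The vector $\nabla\ell_i(w^*)-g_i(w^*)$ is $\rho_i$ times the difference between the conditional feature means outside and inside the list. Its norm is at most $D\rho_i$. So $f_n$ has a subgradient of norm at most $D\rho$ at $w^*$, and strong convexity gives

$$u:=D\|\hat w-w^*\|\le K\rho,\qquad f_n(w^*)\ge f_n(\hat w)+\frac{u^2}{2K}.$$

Moving from $w^*$ to any $w$ multiplies the ratio of two output probabilities by at most $e^{D\|w-w^*\|}$. Therefore

$$\ell_i(w)-\ell_{i,n}(w)\le-\log P_{i,w}(A_i(w^*))\le\log\Big(1+\frac{\rho_i}{1-\rho_i}e^{D\|w-w^*\|}\Big).$$

At $w^*$, the left side equals $-\log(1-\rho_i)$. Subtract this value, average over $i$, and use concavity in $\rho_i$. This gives

$$f(w)-f^*\le f_n(w)-f_n(\hat w)-\frac{u^2}{2K}+\log\big(1-\rho+\rho e^{u+D\|w-\hat w\|}\big).$$

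As a function of $u\in[0,K\rho]$, the right side has derivative at least $\rho-u/K\ge0$. Hence

$$f(w)-f^*\le f_n(w)-f_n(\hat w)-\frac{K\rho^2}2+\log\big(1-\rho+\rho e^{K\rho+D\|w-\hat w\|}\big).\tag{7}$$

Taking $w=\hat w$ proves Theorem 1(a). Taking $w=\bar w_T$ and using (5), (6) and Jensen's inequality proves the first claim in (b).

If $K\rho\le1$ and $T\ge36K^2$, the exponent in (b) is at most $K\rho+6K/\sqrt T\le2$. Since $e^x-1\le3.2x$ on $[0,2]$, the bound is at most

$$2.7K\rho^2+19.2K\rho/\sqrt T+8K/T\le18K(\rho^2+1/T).$$

For (c), we use the standard consequence of smoothness

$$\|\nabla f(w)\|^2\le2q\,(f(w)-f^*).\tag{8}$$

Together with the quadratic upper bound on $f$ at $\hat w$, it gives $f(w)-f^*\le(\sqrt{E_n}+\sqrt{q/2}\,\|w-\hat w\|)^2$. Minkowski's inequality and $\mathbb E\|e_t\|^2\le d_t$ finish the proof. ∎

### A.3 Lower bounds

**Theorem 2(a).** Take $m=d=1$. Give feature $0$ to $n$ outputs, including the gold output, and feature $D$ to $M$ others. Then

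$$f(w)=\log(n+Me^{Dw})+\mu w^2/2 .$$

Its minimizer is negative, so the list at $w^*$ misses exactly the last $M$ outputs. Stationarity gives $Dw^*=-K\rho$, and hence $\rho/(1-\rho)=Me^{-K\rho}/n$.

Since $f_n(w)\ge\log n+\mu w^2/2$, with equality at $0$, we have $\hat w=0$. Therefore

$$E_n=\log\frac{n+M}{n+Me^{-K\rho}}-\frac{K\rho^2}2=\Phi(K,\rho).$$

Density follows because $\rho\mapsto\rho e^{K\rho}/(1-\rho)$ is a homeomorphism from $(0,1)$ to $(0,\infty)$.

**Theorem 2(b).** It suffices to prove the bounds $K\rho_0^2/64$ and $K/(64T)$ separately.

For the first, let $d=1$ and choose a uniform sign $\sigma$. A rational fraction $p\le\rho_0$ of the samples has the following outputs:

- a gold output with feature $0$;
- $n$ outputs with feature $D/2$, and $n$ with feature $-D/2$;
- $2n$ outputs with feature $\sigma D/2$, placed last in the tie-breaking order.

Every other sample has a single output, so $\rho\le p$. No query ever returns an output of the last group. The algorithm's answer is therefore independent of $\sigma$.

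The two objectives satisfy $f_-(w)=f_+(-w)$. By convexity, their average excess at any point is at least $f_+(0)-\min f_+$. We have $f_+'(0)=pnD/(4n+1)\ge pD/5$, and we may take $q=\mu+pD^2/4\le5\mu/4$. By (8), the excess is at least $2Kp^2/125$. This is at least $K\rho_0^2/64$ when $p$ is close enough to $\rho_0$.

For the second, let $m=d=2T$. Sample $i$ has two outputs, whose features are $\pm D/2$ times the $i$-th unit vector. The gold signs $\sigma_i$ are independent and uniform. Since $n\ge2$, we have $\rho=0$. We may take $q=\mu+D^2/(4m)\le2\mu$, and

$$\partial_if(w)=\frac D{2m}\big(\tanh(Dw_i/2)-\sigma_i\big)+\mu w_i,$$

where $w_i$ denotes a coordinate. Given the algorithm's transcript, at least $T$ signs are still uniform. So $\mathbb E\|\nabla f(w)\|^2\ge TD^2/(4m^2)=D^2/(16T)$, and (8) gives the bound $K/(64T)$.

In each construction, some fixed choice of signs attains at least the average. ∎

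### A.4 Estimates for chains

Below, $c,C>0$ denote constants independent of $L$ and $i$, and $L$ is large. We use the identities

$$H_i(u)=\ell_i(u)-u\cdot\nabla\ell_i(u),\qquad\nabla H_i(u)=-\nabla^2\ell_i(u)\,u .$$

**Lemma 5.** *Assume (A1) and fix $R$. The following hold uniformly for $\|u\|\le R$.*

*(a) $cL\,I\preceq\nabla^2\ell_i(u)\preceq CL\,I$ and $H_i(u)\ge cL$. Both $\nabla^2\ell_i$ and $H_i(\cdot)$ are $CL$-Lipschitz on this ball.*

*(b) For every $v$, $\;|\mathbb E_{P_{i,u}}e^{\mathrm i\,v\cdot\Delta_i}|\le\exp\big(-cL\max_k(1-\cos(v\cdot b_k))\big)$.*

*(c) If $\log n\le H_i(u)-C\sqrt L$ and $\|v\|\le R$, then at least $n$ outputs satisfy $v\cdot\Delta_i(y)\ge v\cdot\nabla\ell_i(u)-C\sqrt L$. If $\log n\ge H_i(u)+C\sqrt L$, then $P_{i,u}(A_i(u))\ge1/2$.*

*Proof.* Under $P_{i,u}$ the labels form a Markov chain. Two backward messages at the same position differ by a factor of at most $e^{2RB}$. So every transition probability is at least $c_0=e^{-4RB}/|\mathcal A|$. The same lower bound holds for the law of one label given all the others. Since $|\mathcal A|\ge2$, each output has probability at most $(1-c_0)^L$, and $H_i(u)\ge cL$.

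By coupling, bounded functions of $y_{\le j}$ and of $y_{\ge k}$ have covariance $O((1-c_0)^{k-j})$. Consider bounded centered functions $Y_j$ of $(y_{j-1},y_j)$. For $j\le k\le l$, splitting at the larger gap gives

$$|\mathbb EY_jY_k|\le C(1-c_0)^{k-j},\qquad|\mathbb EY_jY_kY_l|\le C(1-c_0)^{(l-j)/2}.\tag{9}$$

The factors may be different functions even when their positions coincide. With any one position fixed, these bounds sum to $O(1)$ over the others. The second and third derivatives of $\ell_i$ are central moments of $\Delta_i$, so they are $O(L)$. This proves the upper and Lipschitz bounds in (a).

Now fix $k$. From the positions in (A1), choose a set $J$ of at least $\delta L/3$ that are congruent modulo $3$. Call $j\in J$ *good* if its two neighbors take the values specified in (A1). Given $y_{\le j-2}$, this has probability at least $c_0^2$.

Condition on the labels outside $J$. Then $v\cdot\Delta_i$ is a constant plus independent terms indexed by $J$. A good term takes two values differing by $v\cdot b_k$, each with probability at least $c_0$. So its variance is at least $c_0^2(v\cdot b_k)^2$, and its characteristic function at $1$ has modulus at most $1-c_0^2(1-\cos(v\cdot b_k))$. Taking expectations, successively along $J$ for the product, gives

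$$\operatorname{Var}(v\cdot\Delta_i)\ge|J|c_0^4(v\cdot b_k)^2,\qquad|\mathbb Ee^{\mathrm i\,v\cdot\Delta_i}|\le\big(1-c_0^4(1-\cos(v\cdot b_k))\big)^{|J|}.$$

Since the $b_k$ span $\mathbb R^d$, parts (a) and (b) follow.

For (c), apply Chebyshev's inequality. There is a set of probability at least $1/2$ on which both $-\log P_{i,u}$ and $v\cdot\Delta_i$ are within $O(\sqrt L)$ of their means. Its cardinality is $\exp(H_i(u)+O(\sqrt L))$, which gives both claims. ∎

In particular, under (A1)–(A3) we have $V\asymp L$, $U/V=O(1)$ and $a=O(1)$.

**Lemma 6.** *Assume (A1)–(A3). Let $u\to w^\circ$, let $i=i(L)$ be arbitrary, and put $X=u\cdot(\Delta_i-\nabla\ell_i(u))$. For fixed $\beta>0$ and $x\in\mathbb R$,*

$$\sqrt{2\pi V}\;\mathbb E_{P_{i,u}}\big[e^{-\beta X}\mathbf 1_{X\ge x}\big]\to e^{-\beta x}/\beta .$$

*Proof.* By (A3) and Lemma 5(a), $\operatorname{Var}X/V\to1$. The bound on third derivatives gives $\log\mathbb Ee^{tX/\sqrt V}\to t^2/2$. So $X/\sqrt V$ is asymptotically standard normal.

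On each fixed compact interval, $|\mathbb Ee^{\mathrm itX}|\le e^{-cLt^2}$ by Lemma 5(b). Near zero this uses that some $w^\circ\cdot b_k\ne0$. Away from zero it uses (A2) and compactness. Fourier inversion and dominated convergence now give

$$\sqrt{2\pi V}\,\mathbb Eh(X)\to\int h$$

for every continuous integrable $h$ with compactly supported Fourier transform.

One such function is the strictly positive $h_0(x)=(\sin x/x)^2+(\sin\pi x/(\pi x))^2$. Apply the limit to $h_0(x)e^{\mathrm i\omega x}$ for each $\omega$. By Lévy's continuity theorem, $\sqrt{2\pi V}\,h_0$ times the law of $X$ converges weakly to $h_0(x)\,dx$. Hence $\sqrt{2\pi V}$ times the law of $X$ converges vaguely to Lebesgue measure.

Fourier inversion for the translates of $h_0$ also gives $\sup_x\sqrt V\,P(x\le X\le x+1)\le C$. This controls the tail of the integral against $e^{-\beta X}$, and the claim follows. ∎

### A.5 Proof of Theorem 3

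For (a) and (b), it suffices to consider an arbitrary sequence $n=n(L)$ and to argue along subsequences. We may assume that $a$ converges, that $z=z(n)$ converges in $[-\infty,\infty]$, and that $\langle\nabla^2\ell_i(w^*)\rangle/L\to\Sigma\succ0$. Write $\|v\|_\Sigma^2=v^\top\Sigma v$. Uniformly in $i$ and for bounded $u$,

$$\nabla^2\ell_i(u)=L\big(\Sigma+O(\|u-w^\circ\|)+o(1)\big).\tag{10}$$

In Steps 1–4 we assume $z=o(L)$. Put

$$\nu=\log n+\tfrac12\log(2\pi V)=\bar H+o(L).$$

**Step 1: the objective near the direction of $w^*$.** Let $v\to w^\circ$. Then $H_i(v)-\nu=o(L)$ uniformly in $i$. The map $\beta\mapsto H_i(\beta v)$ has derivative at most $-cL$ near $1$. So there are numbers $t_i\to1$, uniformly in $i$, such that $u_i=v/t_i$ satisfies $H_i(u_i)=\nu$.

Let $X$ be as in Lemma 6 with $u=u_i$. Then $P_{i,u_i}(y)=e^{X(y)-\nu}$. Since $e^\nu=n\sqrt{2\pi V}$, for each fixed $\theta<1$ we get

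$$\frac1n\sum_{y:\,X(y)\ge x}e^{\theta X(y)}\to\frac{e^{-(1-\theta)x}}{1-\theta}.$$

Take $\theta=0$ and $x=\pm\eta$. For each $\eta>0$, the list $A_i(u_i)$ eventually has exactly $n$ elements, contains $\{X\ge\eta\}$, and is contained in $\{X\ge-\eta\}$. In particular $f_n(0)=\log n$. Letting $\eta\downarrow0$ gives

$$\log\Big(\frac1n\sum_{y\in A_i(u_i)}e^{\theta X(y)}\Big)\to-\log(1-\theta)\qquad(\theta<1).$$

These functions are smooth and convex, so their derivatives converge locally uniformly. They all vanish at $0$. The error is therefore $\theta\cdot o(1)$, uniformly on compact subsets of $[0,1)$. It is also uniform in $i$, since $i(L)$ in Lemma 6 is arbitrary.

Positive scaling does not change a list, and $\theta v=(\theta t_i)u_i$. So for each fixed $\theta_1<1$, uniformly for $0\le\theta\le\theta_1$,

$$f_n(\theta v)=\log n-\log(1-\theta)+\theta G(v)+\tfrac12a\theta^2+\theta\,o(1),\tag{11}$$

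where

$$G(v)=\big\langle t_i(\ell_i(v/t_i)-\nu)\big\rangle=\Big\langle\min_{t>0}\,t\,(\ell_i(v/t)-\nu)\Big\rangle .$$

The last equality holds because the function of $t$ is convex, with derivative $H_i(v/t)-\nu$. The function $G$ is positively homogeneous.

**Step 2: evaluating $G$.** We claim that, for every $v\to w^\circ$,

$$G(w^*)\le-z+o(1),\qquad G(v)\ge-z-o(1+|z|).\tag{12}$$

Let $t_i\to1$ uniformly be any numbers with $\langle t_i\rangle=1$. Taylor expansion at $w^*$ and (10) give

$$t_i\ell_i(v/t_i)=t_iH_i+v\cdot\nabla\ell_i(w^*)+(1+o(1))\tfrac L2\|v-t_iw^*\|_\Sigma^2 .$$

Average this, using $\langle\nabla\ell_i(w^*)\rangle=-\mu w^*$ and $L\|w^*\|_\Sigma^2\sim V$. The cross term in the square vanishes because $\langle t_i\rangle=1$. We obtain

$$\begin{aligned}\big\langle t_i(\ell_i(v/t_i)-\nu)\big\rangle={}&\bar H-\nu-a+o(1)+\langle(t_i-1)(H_i-\bar H)\rangle\\&+\tfrac{1+o(1)}2\Big(L\|v-w^*\|_\Sigma^2+V\langle(t_i-1)^2\rangle\Big).\end{aligned}\tag{13}$$

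For $v=w^*$ and $t_i=1-(H_i-\bar H)/V$, this equals $\bar H-\nu-a-U/(2V)+o(1)=-z+o(1)$. That proves the first claim.

For the second, take the minimizing $t_i$ from Step 1. Divide both $v$ and the $t_i$ by $\langle t_i\rangle=1+o(1)$, so that (13) applies. By Cauchy–Schwarz and completing the square, (13) is at least $-z-o(1)$. Homogeneity of $G$ gives the claim.

**Step 3: other directions.** Suppose that $v\to v^\circ\ne w^\circ$ and $\|v^\circ\|=\|w^\circ\|$. We show that, for large $L$,

$$f_n(\theta v)>\log n\quad\text{for all }\theta>0 .$$

Put $\xi=v^\circ/\|v^\circ\|_\Sigma-w^\circ/\|w^\circ\|_\Sigma$. The strict Cauchy–Schwarz inequality gives $\xi^\top\Sigma v^\circ>0>\xi^\top\Sigma w^\circ$. Let $u=w^*+\eta\xi$, with $\eta>0$ small and fixed. By (10),

$$H_i(u)\ge\bar H+cL\ \text{ for all }i,\qquad\langle v\cdot\nabla\ell_i(u)\rangle\ge cL .$$

Lemma 5(c) gives $\ell_{i,n}(\theta v)\ge\log n+\theta(v\cdot\nabla\ell_i(u)-C\sqrt L)$. Averaging proves the claim.

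**Step 4: overshooting.** Let $v\to w^\circ$ and fix $\eta>0$. Then $H_i((1+\eta)v)\le\log n-cL$. By Lemma 5(c) and (a),

$$f_n((1+\eta)v)\ge f((1+\eta)v)-\log2\ge f^*+cL>\log n .$$

The last step uses $f^*=\bar H-a/2$. By convexity, $f_n(\theta v)>\log n$ for all $\theta\ge1+\eta$.

**Step 5: locating the minimizer.** There are three cases.

*Case 1: $z$ has a finite limit.* Let

$$\Psi(\theta)=-\log(1-\theta)-z\theta+a\theta^2/2 .$$

Its minimizer on $[0,1)$ is $\theta(n)$, and $\Psi''\ge1$.

Write $\hat w_n=\theta v$ with $\theta\ge0$ and $\|v\|=\|w^\circ\|$, taking $v=w^\circ$ if $\hat w_n=0$. Since $f_n(\hat w_n)\le\log n$, Step 3 forces $v\to w^\circ$. Fix $\theta_1<1$ with $\Psi(\theta_1)\ge1$ for large $L$. Then (11), (12) and convexity give $\theta<\theta_1$.

Comparing $\hat w_n$ with $0$ and with $\theta(n)w^*$, we get

$$\Psi(\theta)-\theta\,o(1)\le f_n(\hat w_n)-\log n\le\min\{0,\ \Psi(\theta(n))+o(1)\}.$$

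Hence $\theta-\theta(n)\to0$. If $\lim z<1$, the inequality $\Psi(\theta)\ge(1-z)\theta$ forces $\theta=0$ for large $L$.

*Case 2: $z\to-\infty$.* Since $\bar H\ge cL$, there are integers $n'\ge n$ with $z(n')\to0$. By Case 1, $\hat w_{n'}=0$ for large $L$.

The directional derivative of $f_n$ at $0$ in direction $v$ is the mean of the $n$ largest values of $v\cdot\Delta_i$, averaged over $i$. This is nonincreasing in $n$. It is nonnegative for $n'$, and hence also for $n$. So $\hat w_n=0$.

*Case 3: $z\to\infty$.* Choose $n_1$ with $z(n_1)=\sqrt L+O(1)$. Put $n'=\min\{n,n_1\}$ and $z'=z(n')$. Then $z'\to\infty$, and Steps 1–4 apply to $n'$. We claim that

$$f_{n'}(\hat w_n)\le f_n(\hat w_n)\le\log n'-(1-o(1))z'.\tag{14}$$

If $n'=n$, apply (11) and (12) at $\theta w^*$, with $\theta$ fixed and arbitrarily close to $1$. If $n'=n_1$, use $f_n(\hat w_n)\le f^*\le\bar H=\log n'-z'+O(\log L)$.

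Write $\hat w_n=\theta v$ as before. Steps 3 and 4 give $v\to w^\circ$ and $\limsup\theta\le1$. If $\theta\le\theta_1<1$ along a subsequence, then (11) and (12) give $f_{n'}(\hat w_n)\ge\log n'-(\theta_1+o(1))z'$, contradicting (14). So $\theta\to1$. Since also $\theta(n)\to1$, parts (a) and (b) are proved.

**Part (c).** By (a), $\hat w_n$ is bounded, so Lemma 5(a) gives $E_n\asymp L\|\hat w_n-w^*\|^2$. This is $o(L)$ exactly when $\theta(n)\to1$, that is, when $z(n)\to\infty$. Finally, $z(n)=\log(n\sqrt L\,e^{-\bar H})+O(1)$.

**Part (d).** We have $H_i(0)=L\log|\mathcal A|$, and the derivative of $\beta\mapsto H_i(\beta w^*)$ lies in $[-C\beta L,-c\beta L]$ on $[0,1]$. This proves the bound on $\bar H$. It also gives a small fixed $\beta>0$ with $H_i(2\beta w^*)\ge\log n+cL$.

By Lemma 5(c) and (a), every $y\in A_i(\beta w^*)$ then satisfies

$$w^*\cdot\Delta_i(y)\ge w^*\cdot\nabla\ell_i(2\beta w^*)-C\sqrt L\ge w^*\cdot\nabla\ell_i(\beta w^*)+cL .$$

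So the left side of (2) at $w=\beta w^*$ is at least $(1-\beta)cL$. ∎

### A.6 Proof of Proposition 4

The feature changes available at position $j$ depend only on the words $x_{i,j},x_{i,j+1}$. For some $\delta>0$, every ordered pair of words occurs at least $\delta L$ times in every sentence, with probability at least $1-Cme^{-cL}$. This gives (A1).

The vectors $\nabla\ell_i(w^\circ)$ are independent and centered, with second moments $O(L)$. Hence $\|\nabla f(w^\circ)\|=O_P(\sqrt L)$. Convexity and Lemma 5(a), applied on a fixed ball around $w^\circ$, give $\|w^*-w^\circ\|=O_P(L^{-1/2})$. This gives (A2).

Changing the word at position $j$ changes the log-partition function by $\log\mathbb E_{P_{i,u}}e^{u\cdot\psi}$, where $\psi$ is a bounded function of $(y_{j-1},y_j)$. The first two derivatives of this expression in $u$ consist of bounded terms and of sums as in (9) with one position fixed. They are therefore $O(1)$.

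It follows that $H_i(w^\circ)$ and the entries of $\nabla^2\ell_i(w^\circ)$ are functions of the words with bounded differences. Their means do not depend on $i$. By the Efron–Stein inequality, their variances are $O(L)$. By McDiarmid's inequality and a union bound, all their deviations are $O(\sqrt{L\log(mL)})=o(L)$ with probability tending to one.

By Lemma 5(a), replacing $w^\circ$ with $w^*$ changes these quantities by $O_P(\sqrt L)$, uniformly in $i$. So $U=O_P(L)$, and the other two conditions of (A3) hold in probability.

For each $\eta>0$ and all large $L$, we thus have events of probability at least $1-\eta$ on which (A1)–(A3) hold with deterministic constants and rates. Theorem 3 applies to every sequence of training sets chosen from these events, so its conclusions hold uniformly on them. Letting $\eta\downarrow0$ completes the proof. ∎
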